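\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\hyp}[5]{{}_{#1}F_{#2}\left(\begin{matrix}#3\\#4\end{matrix};#5\right)}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Randomised moments via Parseval's identity]{Randomised moments of Charlier, Meixner and Krawtchouk ensembles via Parseval's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cohen, Cunden and O'Connell [Electron. J. Probab. 25 (2020)] proved that the factorial moments of the Charlier ensemble, and of the Meixner ensemble with geometric weight, are given by Jacobi and Legendre polynomials when the number of particles is suitably randomised. We give a short proof that does not pass through the moments for a fixed number of particles. Parseval's identity, applied to the usual generating function of the polynomials, shows that the randomised one-point function is a mixture of Poisson or geometric laws, and its factorial moments can then be read off. The formulae for a fixed number of particles follow by comparing coefficients. We also give randomisations of the general Meixner and Krawtchouk ensembles whose normalised factorial moments equal the moments of the equilibrium measures.
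\end{abstract}

\maketitle

\section{Introduction and definitions}

Let $\mu$ be a probability measure on $\N=\{0,1,2,\dots\}$ with finite moments and at least $N$ atoms, and let $p_0,p_1,\dots$ be its orthonormal polynomials. The $N$-particle orthogonal polynomial (OP) ensemble with reference measure $\mu$ has law
\be
\mathrm{d}Q(x)=\frac1{Z_N}\prod_{i<j}(x_j-x_i)^2\prod_{j=1}^N\mathrm{d}\mu(x_j).
\ee
Its normalised one-point function, which is the law of a single particle, is
\be\label{eq:rho}
\rho_N=\frac1N\sum_{n=0}^{N-1}\pi_n,\qquad\text{where}\quad \pi_n(x)=p_n(x)^2\mu(x).
\ee
Write $\ff{x}{k}=x(x-1)\cdots(x-k+1)$ and $(x)_k=x(x+1)\cdots(x+k-1)$ for $k\in\N$. The \emph{factorial moments} of the ensemble are the integrals $\int\ff xk\de\rho_N$. When $N-1$ is random with law $\nu$, we put
\be
\bar\rho=\sum_{m\ge0}\nu(m)\,\rho_{m+1},
\ee
and call $\int\ff xk\de\bar\rho$ the \emph{randomised factorial moments}.

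Ledoux~\cite{Ledoux05} computed the factorial moments of the Charlier and Meixner ensembles, in which $\mu$ is Poisson and negative binomial respectively. Cohen, Cunden and O'Connell~\cite{CCO} added the Krawtchouk ensemble, in which $\mu$ is binomial. Their main result~\cite[Theorems 6 and 7]{CCO} concerns the Charlier ensemble with $N-1$ Poisson, and the geometric Meixner ensemble with $N-1$ negative binomial of shape $2$. It expresses the $k$th randomised factorial moment through a Jacobi polynomial of degree $k$ in the first case, and a Legendre polynomial in the second. Three-term recurrences in $k$ are a consequence. Related results for $q$-ensembles were later found by Forrester, Li, Shen and Yu~\cite{FLSY} and by Cohen~\cite{Cohen}.

The proof in~\cite{CCO}, which is the only earlier one we know, has three stages. It starts from Ledoux's double sums for fixed $N$, which rest on discrete integration by parts and difference relations for the polynomials. These are reduced to ${}_3F_1$ and ${}_3F_2$ series. The series are then resummed over $N$, by an identity of Exton in the Charlier case and by a similar rearrangement in the Meixner case.

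Here we dispense with all three stages by finding $\bar\rho$ itself. Multiplying $\mu$ by the squared modulus of the generating function of the $p_n$ gives, up to a constant, another member of the family to which $\mu$ belongs. By Parseval's identity, the average of this product over a circle is a weighted sum of the $\pi_n$. It follows that $\bar\rho$ is an explicit mixture of Poisson or of geometric laws. Its factorial moments reduce to averages of $|1-z|^{2k}$ over circles, which are again given by Parseval's identity. The generating function is the only property of the $p_n$ that we use, and we verify it directly.

The ingredients have precedents. Multiplying two generating functions is a classical device, and it is one step in the treatment of the Krawtchouk ensemble in~\cite[Theorem 3]{CCO}. Closest in spirit is the observation of Cohen~\cite[Remark 2.4]{Cohen} that, by Mehler's formula, a randomised one-point function of the Gaussian unitary ensemble is a normal density. The generating functions are also coherent states in the sense of~\cite{Perelomov}. In particular, Charlier polynomials give the matrix elements of the displacement operator of the harmonic oscillator (see~\cite[Section 7.1]{VZ}). In that language, the two ends of~\eqref{eq:mixC} below are two expressions for the photon number distribution of a displaced phase-averaged coherent state, an object familiar in quantum optics~\cite{OAB}. Our contribution is to show that identities of this kind give the theorems of~\cite{CCO} at once, and to extend the link with equilibrium measures found there.

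The paper is organised as follows. Section~\ref{sec:gf} defines the three ensembles and records their generating functions. Section~\ref{sec:rand} proves the main result of~\cite{CCO}. The remaining sections are applications and are not needed for that proof. In Section~\ref{sec:fixed} we recover the moment formulae for fixed $N$. In Section~\ref{sec:eq} we show how to randomise the general Meixner and Krawtchouk ensembles so as to recover their equilibrium measures, a problem left open in the closing remark of~\cite{CCO}.

\section{Generating functions for Charlier, Meixner and Krawtchouk ensembles}\label{sec:gf}

For each ensemble we list the reference measure, its probability generating function $g(s)=\sum_x\mu(x)s^x$, its factorial moments $g^{(k)}(1)$, and its orthonormal polynomials. The formulae are standard~\cite[Sections 9.10, 9.11 and 9.14]{KLS}. In each of~\eqref{eq:gfC}, \eqref{eq:gfM} and~\eqref{eq:gfK}, the point $x$ lies in the support of $\mu$, so the sum over $j$ is finite. The first equality comes from summing over $n\ge j$ with $j$ fixed, and the second is the binomial theorem.

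\begin{enumerate}[(a)]
\item \emph{Charlier ensemble}, $\theta>0$. Here
\[
\mu^\theta(x)=e^{-\theta}\frac{\theta^x}{x!},\qquad g(s)=e^{-\theta(1-s)},\qquad \int\ff xk\de\mu^\theta=\theta^k,
\]
\[
p_n(x)=\sqrt{\frac{\theta^n}{n!}}\,\sum_{j=0}^n\binom nj\ff xj\left(-\frac1\theta\right)^j .
\]
For $z\in\C$,
\be\label{eq:gfC}
\sum_{n\ge0}\sqrt{\frac{\theta^n}{n!}}\,p_n(x)z^n=\sum_{j=0}^x\binom xj(-z)^je^{\theta z}=(1-z)^xe^{\theta z}.
\ee

\item \emph{Meixner ensemble}, $\gamma>0$ and $0<q<1$. Here
\[
\mu_q^\gamma(x)=\frac{(\gamma)_x}{x!}q^x(1-q)^\gamma,\qquad g(s)=\left(1+\frac{q(1-s)}{1-q}\right)^{-\gamma},
\]
\[
\int\ff xk\de\mu_q^\gamma=(\gamma)_k\left(\frac q{1-q}\right)^k,
\]
\[
p_n(x)=\sqrt{\frac{(\gamma)_nq^n}{n!}}\,\sum_{j=0}^n\binom nj\frac{\ff xj}{(\gamma)_j}\left(1-\frac1q\right)^j .
\]
The measure is geometric when $\gamma=1$. For $|z|<1/q$,
\be\label{eq:gfM}
\sum_{n\ge0}\sqrt{\frac{(\gamma)_nq^n}{n!}}\,p_n(x)z^n=\sum_{j=0}^x\binom xj\frac{(q-1)^jz^j}{(1-qz)^{\gamma+j}}=\frac{(1-z)^x}{(1-qz)^{x+\gamma}}.
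\ee

\item \emph{Krawtchouk ensemble}, $K$ a positive integer and $0<p<1$. Put $\sigma=p/(1-p)$. For $0\le x,n\le K$,
\[
\mu_{K,p}(x)=\binom Kxp^x(1-p)^{K-x},\qquad g(s)=\bigl(1-p(1-s)\bigr)^K,
\]
\[
\int\ff xk\de\mu_{K,p}=\ff Kk p^k,\qquad p_n(x)=\sqrt{\binom Kn\sigma^n}\,\sum_{j=0}^n\binom nj\frac{\ff xj}{\ff Kj}\left(-\frac1p\right)^j .
\]
We allow $1\le N\le K+1$. Since $\sigma/p=1+\sigma$, we have for $z\in\C$
\be\label{eq:gfK}
\begin{split}
\sum_{n=0}^K\sqrt{\binom Kn\sigma^n}\,p_n(x)z^n&=\sum_{j=0}^x\binom xj\left(-\frac{\sigma z}{p}\right)^j(1+\sigma z)^{K-j}\\
&=(1-z)^x(1+\sigma z)^{K-x}.
\end{split}
\ee
\end{enumerate}
As components of a mixture we also admit the point masses given by $\theta=0$, $q=0$ or $p\in\{0,1\}$. The formulae for the factorial moments remain valid for them.

\section{Randomised factorial moments}\label{sec:rand}

From now on $\omega$ is uniform on the unit circle, $U$ is uniform on $(0,1)$ and independent of $\omega$, and $\EE$ is the expectation over these two variables. Parseval's identity states that
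\be\label{eq:parseval}
\EE\,\Bigl|\sum_{n\ge0}a_n(\sqrt t\,\omega)^n\Bigr|^2=\sum_{n\ge0}|a_n|^2t^n
\ee
whenever the power series has radius of convergence greater than $\sqrt t$. For the polynomial $(1-z)^k$ it gives
\be\label{eq:circle}
\EE\,|1-\sqrt t\,\omega|^{2k}=\sum_{i=0}^k\binom ki^2t^i .
\ee
All other interchanges of infinite sums and expectations below involve nonnegative terms only.

If $N-1$ has law $\nu$, then~\eqref{eq:rho} gives
\be\label{eq:w}
\bar\rho=\sum_{n\ge0}w(n)\,\pi_n,\qquad w(n)=\sum_{m\ge n}\frac{\nu(m)}{m+1}.
\ee
Let $g_\nu$ be the probability generating function of $\nu$. Averaging the elementary integral $\frac1{m+1}\sum_{n=0}^ms^n=\EE\,(1-U(1-s))^m$ over $m$, we get
\be\label{eq:thin}
\sum_{n\ge0}w(n)s^n=\EE\,g_\nu\bigl(1-U(1-s)\bigr),\qquad 0\le s\le1 .
\ee

The Jacobi polynomials enter only through their explicit form~\cite[Eq.~(4.3.2)]{Szego},
\[
P_k^{(\alpha,\beta)}(y)=\sum_{i=0}^k\binom{k+\alpha}{k-i}\binom{k+\beta}{i}\left(\frac{y-1}2\right)^i\left(\frac{y+1}2\right)^{k-i},
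\]
with $P_k=P_k^{(0,0)}$ the Legendre polynomial. Set $y=(1+t)/(1-t)$ and note that $\binom{k+1}{k-i}=\frac{k+1}{i+1}\binom ki$. In the usual hypergeometric notation we then have, term by term,
\begin{align}
\sum_{i=0}^k\binom ki^2\frac{t^i}{i+1}&=\hyp21{-k,-k}{2}{t}=\frac{(1-t)^k}{k+1}P_k^{(1,0)}\left(\frac{1+t}{1-t}\right),\label{eq:jac}\\
\sum_{i=0}^k\binom ki^2t^i&=\hyp21{-k,-k}{1}{t}=(1-t)^kP_k\left(\frac{1+t}{1-t}\right).\label{eq:leg}
\end{align}
At $t=1$ the last expressions are defined by continuity.

\subsection{Poissonised Charlier moments}
Formula~\eqref{eq:momC} below is~\cite[Theorem 6]{CCO}.

\begin{thm}\label{thm:C}
Let $\theta,t>0$. In the Charlier ensemble with reference measure $\mu^\theta$, let $N-1$ have law $\mu^{t\theta}$. Then $\bar\rho$ is the mixture of Poisson laws with random mean $\theta|1-\sqrt{Ut}\,\omega|^2$, and for all $k\in\N$,
\be\label{eq:momC}
\int\ff xk\de\bar\rho=\theta^k\,\hyp21{-k,-k}{2}{t}=\frac{\theta^k(1-t)^k}{k+1}P_k^{(1,0)}\left(\frac{1+t}{1-t}\right).
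\ee
\end{thm}

\begin{proof}
Put $z=\sqrt t\,\omega$, so that $|1-z|^2=1-2\operatorname{Re}z+t$. Apply~\eqref{eq:parseval} to~\eqref{eq:gfC} and multiply by $e^{-t\theta}\mu^\theta(x)$. This gives
\be\label{eq:mixC}
\sum_{n\ge0}\mu^{t\theta}(n)\,\pi_n(x)=\EE\left[e^{-\theta(1-2\operatorname{Re}z+t)}\frac{\theta^x|1-z|^{2x}}{x!}\right]=\EE\,\mu^{\theta|1-z|^2}(x).
\ee
The right side of~\eqref{eq:thin} is $\EE\,e^{-Ut\theta(1-s)}$, so $w(n)=\EE\,\mu^{Ut\theta}(n)$. Thus $\bar\rho$ is obtained from~\eqref{eq:mixC} by replacing $t$ with $Ut$ and averaging over $U$, and it is the stated mixture. A Poisson law of mean $\lambda$ has $k$th factorial moment $\lambda^k$, so by~\eqref{eq:circle},
\[
\int\ff xk\de\bar\rho=\theta^k\,\EE\,|1-\sqrt{Ut}\,\omega|^{2k}=\theta^k\sum_{i=0}^k\binom ki^2\frac{t^i}{i+1}.
\]
By~\eqref{eq:jac}, this is~\eqref{eq:momC}.
\end{proof}

\subsection{Negative binomialised Meixner moments}
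Formula~\eqref{eq:momM} below is~\cite[Theorem 7]{CCO}. The condition $tq<1$ is implicit there, since $\mu^2_{tq}$ must be a probability measure.

\begin{thm}\label{thm:M}
Let $0<q<1$ and $0<t<1/q$. In the Meixner ensemble with reference measure $\mu^1_q$, let $N-1$ have law $\mu^2_{tq}$. Then $\bar\rho$ is the mixture of geometric laws with random mean
\be\label{eq:Lambda}
\Lambda_t=\frac{q\,|1-\sqrt t\,\omega|^2}{(1-q)(1-tq)},
\ee
and for all $k\in\N$,
\be\label{eq:momM}
\begin{split}
\int\ff xk\de\bar\rho&=k!\left(\frac{q}{(1-q)(1-tq)}\right)^k\hyp21{-k,-k}{1}{t}\\
&=k!\left(\frac{q}{(1-q)(1-tq)}\right)^k(1-t)^kP_k\left(\frac{1+t}{1-t}\right).
\end{split}
\ee
\end{thm}

\begin{proof}
The first step works for any $\gamma>0$. Put $z=\sqrt t\,\omega$, so that $|z|<1/q$, and let $q_z=q|1-z|^2/|1-qz|^2$. Expanding the squares gives $|1-qz|^2-q|1-z|^2=(1-q)(1-tq)$, whence
\[
1-q_z=\frac{(1-q)(1-tq)}{|1-qz|^2}>0,\qquad\frac{q_z}{1-q_z}=\Lambda_t .
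\]
Apply~\eqref{eq:parseval} to~\eqref{eq:gfM} and multiply by $(1-tq)^\gamma\mu_q^\gamma(x)$. This gives
\be\label{eq:mixM}
\sum_{n\ge0}\mu^\gamma_{tq}(n)\,\pi_n(x)=\EE\left[\frac{(\gamma)_x}{x!}\,q_z^x(1-q_z)^\gamma\right]=\EE\,\mu^\gamma_{q_z}(x).
\ee
Now take $\gamma=1$. By~\eqref{eq:w}, $w(n)=\sum_{m\ge n}(tq)^m(1-tq)^2=\mu^1_{tq}(n)$. So the left side of~\eqref{eq:mixM} is $\bar\rho(x)$, and $\bar\rho$ is the stated mixture. Hence $\int\ff xk\de\bar\rho=k!\,\EE\,\Lambda_t^k$, which is~\eqref{eq:momM} by~\eqref{eq:circle} and~\eqref{eq:leg}.
\end{proof}

\begin{rem}
The point $\sqrt{Ut}\,\omega$ is uniform in the disc of radius $\sqrt t$. Thus both theorems compute an average of $|1-z|^{2k}$. The average over the disc produces $P_k^{(1,0)}$, and the average over its boundary produces $P_k$. The latter is Laplace's classical integral for the Legendre polynomials.
\end{rem}

\section{Moment formulae for a fixed number of particles}\label{sec:fixed}

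The formulae from which~\cite{CCO} starts can now be deduced from the randomised ones. Averaging the next statement over $0\le n<N$ gives~\cite[Theorems 1--3]{CCO}.

\begin{thm}[Ledoux~\cite{Ledoux05}; Cohen, Cunden and O'Connell~\cite{CCO}]\label{thm:fixed}
For $k,n\in\N$, with $n\le K$ in the Krawtchouk case,
\be
\int\ff xk\de\pi_n=\sum_{i=0}^k\binom ki^2\ff ni\times
\begin{cases}
\theta^{k-i}&\text{(Charlier)},\\
q^{k-i}(1-q)^{-k}(\gamma+n)_{k-i}&\text{(Meixner)},\\
p^{k-i}(1-p)^i\,\ff{(K-n)}{k-i}&\text{(Krawtchouk)}.
\end{cases}
\ee
\end{thm}

We need the binomial counterpart of~\eqref{eq:mixC} and~\eqref{eq:mixM}.

\begin{lem}\label{lem:K}
In the Krawtchouk ensemble, let $t>0$, $z=\sqrt t\,\omega$ and $p_z=p|1-z|^2/(1+\sigma t)$. Then $0\le p_z\le1$ and
\be\label{eq:mixK}
\sum_{n=0}^K\mu_{K,\,\sigma t/(1+\sigma t)}(n)\,\pi_n(x)=\EE\,\mu_{K,p_z}(x).
\ee
\end{lem}

\begin{proof}
Since $(1-p)\sigma=p$, we have $p|1-z|^2+(1-p)|1+\sigma z|^2=1+\sigma t$. Therefore $1-p_z=(1-p)|1+\sigma z|^2/(1+\sigma t)\ge0$. Apply~\eqref{eq:parseval} to~\eqref{eq:gfK} and multiply by $(1+\sigma t)^{-K}\mu_{K,p}(x)$.
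\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $D_n=\int\ff xk\de\pi_n$. Take $k$th factorial moments in~\eqref{eq:mixC}, \eqref{eq:mixM} and~\eqref{eq:mixK}, and use~\eqref{eq:circle}. With $r=t\theta$, $r=tq$ and $r=t\sigma$ respectively, we obtain for $0<r<1$
\begin{align*}
\sum_{n\ge0}\frac{r^n}{n!}D_n&=e^r\sum_{i=0}^k\binom ki^2\theta^{k-i}r^i,\\
\sum_{n\ge0}\frac{(\gamma)_nr^n}{n!}D_n&=\frac{(\gamma)_k}{(1-r)^{\gamma+k}}\sum_{i=0}^k\binom ki^2\frac{q^{k-i}}{(1-q)^k}\,r^i,\\
\sum_{n=0}^K\binom Knr^nD_n&=\ff Kk(1+r)^{K-k}\sum_{i=0}^k\binom ki^2p^{k-i}(1-p)^ir^i.
\end{align*}
The coefficients of $r^{n-i}$ in $e^r$, $(\gamma)_k(1-r)^{-\gamma-k}$ and $\ff Kk(1+r)^{K-k}$ are, respectively,
\[
\frac{\ff ni}{n!},\qquad\frac{(\gamma)_n}{n!}\,\ff ni\,(\gamma+n)_{k-i},\qquad\binom Kn\ff ni\,\ff{(K-n)}{k-i}.
\]
Comparing coefficients of $r^n$ proves the theorem.
\end{proof}

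The hypergeometric representations in~\cite[Theorems 4 and 5]{CCO} follow as they do there, because the sum over $n<N$ telescopes. For the Charlier ensemble we use $\sum_{n<N}\ff ni=\ff N{i+1}/(i+1)$ and get
\be
\int\ff xk\de\rho_N=\sum_{i=0}^k\binom ki^2\theta^{k-i}\frac{\ff{(N-1)}{i}}{i+1}=\theta^k\,\hyp31{-k,-k,1-N}{2}{-\frac1\theta}.
\ee
For the Meixner ensemble with $\gamma=1$ we have $\ff ni(n+1)_{k-i}=\ff{(n+k-i)}{k}$, and so
\be\label{eq:fixedM}
\begin{split}
\int\ff xk\de\rho_N&=\left(\frac q{1-q}\right)^k\sum_{i=0}^k\binom ki^2q^{-i}\frac{(N-i)_{k+1}}{(k+1)N}\\
&=\left(\frac q{1-q}\right)^k\frac{(N+1)_k}{k+1}\,\hyp32{-k,-k,1-N}{1,-N-k}{\frac1q}.
\end{split}
\ee

\section{Equilibrium measures}\label{sec:eq}

Ledoux~\cite{Ledoux05} found the limiting law of $X/N$, where $X$ has law $\rho_N$, in the regimes $\theta\sim hN$, $\gamma\sim cN$ and $K\sim\kappa N$; see also~\cite[Section 5]{CCO}. Each of these \emph{equilibrium measures} is the law of a variable $A+2\sqrt{AB}\,\xi+B$, where $A$ and $B$ are affine functions of $U$, and $\xi$ is an independent arcsine variable on $(-1,1)$. Taking $\xi=-\operatorname{Re}\omega$, we can write his three variables as
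\begin{align*}
Y_{\mathrm C}&=\bigl|\sqrt h-\sqrt U\,\omega\bigr|^2,\\
Y_{\mathrm M}&=\frac1{1-q}\bigl|\sqrt{q(c+U)}-\sqrt U\,\omega\bigr|^2,\\
Y_{\mathrm K}&=\bigl|\sqrt{p(\kappa-U)}-\sqrt{(1-p)U}\,\omega\bigr|^2 .
\end{align*}
We use the limit theorems only to interpret these variables.

It is shown in~\cite{CCO}, by evaluating each side separately, that the normalised Poissonised Charlier moments are the moments of $Y_{\mathrm C}$. Theorem~\ref{thm:C} explains why: up to scale, the equilibrium measure is the mixing law of $\bar\rho$. The same happens in the other two ensembles if $N-1$ is drawn from the family of the reference measure, with the same $\gamma$ or $K$.

\begin{thm}\label{thm:eq}
Let $h>0$, $c>0$, $\kappa>1$ and $k\in\N$, and let the parameters of the ensembles be as in Section~\ref{sec:gf}.
\begin{enumerate}[(a)]
\item In the Charlier ensemble, if $N-1$ has law $\mu^{\theta/h}$, then
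\[
\bar\rho=\EE\,\mu^{\theta Y_{\mathrm C}/h},\qquad\int\ff xk\de\bar\rho=\frac{\theta^k}{h^k}\,\EE\,Y_{\mathrm C}^k .
\]
\item In the Meixner ensemble, if $N-1$ has law $\mu^\gamma_{1/(1+c)}$, then
\[
\bar\rho=\EE\,\mu^\gamma_{Y_{\mathrm M}/(c+Y_{\mathrm M})},\qquad\int\ff xk\de\bar\rho=\frac{(\gamma)_k}{c^k}\,\EE\,Y_{\mathrm M}^k .
\]
\item In the Krawtchouk ensemble, if $N-1$ has law $\mu_{K,1/\kappa}$, then
\[
\bar\rho=\EE\,\mu_{K,Y_{\mathrm K}/\kappa},\qquad\int\ff xk\de\bar\rho=\frac{\ff Kk}{\kappa^k}\,\EE\,Y_{\mathrm K}^k .
\]
\end{enumerate}
\end{thm}

\begin{proof}
In each case the moment formula follows from the mixture, by the factorial moments listed in Section~\ref{sec:gf}. Part (a) is Theorem~\ref{thm:C} with $t=1/h$.

In (b), the right side of~\eqref{eq:thin} is $\EE\,(1+U(1-s)/c)^{-\gamma}$, so $w=\EE\,\mu^\gamma_{U/(c+U)}$. Conditionally on $U$, apply~\eqref{eq:mixM} with $tq=U/(c+U)$. Then $1-tq=c/(c+U)$, and~\eqref{eq:Lambda} gives $q_z/(1-q_z)=Y_{\mathrm M}/c$. Now average over $U$.

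In (c), the right side of~\eqref{eq:thin} is $\EE\,(1-U(1-s)/\kappa)^K$, so $w=\EE\,\mu_{K,U/\kappa}$. Conditionally on $U$, apply Lemma~\ref{lem:K} with $\sigma t=U/(\kappa-U)$. Then $1+\sigma t=\kappa/(\kappa-U)$ and $p(\kappa-U)t=(1-p)U$, so $p_z=Y_{\mathrm K}/\kappa$. Average over $U$ again.
\end{proof}

The three laws of $N-1$ have means $\theta/h$, $\gamma/c$ and $K/\kappa$, in agreement with Ledoux's regimes, but the identities are exact and involve no limit. Parts (b) and (c) provide randomisations of the kind sought at the end of~\cite{CCO}. The route proposed there was to find a hypergeometric representation of $\EE\,Y_{\mathrm M}^k$ or $\EE\,Y_{\mathrm K}^k$ first. We neither need nor claim one.

\begin{rem}
Part (b) excludes $c=0$, where $Y_{\mathrm M}=qU|1-\omega/\sqrt q|^2/(1-q)$. For that case~\cite{CCO} gives a limit relation in the ensemble with $\gamma=1$, which can be recovered as follows. By the first line of~\eqref{eq:fixedM} and by~\eqref{eq:circle},
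\[
\lim_{N\to\infty}\frac1{(N+1)_k}\int\ff xk\de\rho_N=\frac1{k+1}\left(\frac q{1-q}\right)^k\sum_{i=0}^k\binom ki^2q^{-i}=\EE\,Y_{\mathrm M}^k .
\]
If $N-1$ has law $\mu^2_{tq}$ and $t\uparrow1/q$, then $N\to\infty$ in probability. The average of this convergent sequence over $N$ therefore tends to $\EE\,Y_{\mathrm M}^k$ as well.
\end{rem}

\end{document}
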